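\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\xt}{\langle x\rangle_t}
\newcommand{\step}[1]{\medskip\noindent{\it #1}}

\title[The critical grade of semi-compressible fluids]
{The critical grade of multipolar semi-compressible fluids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The optimal control theory of three-dimensional semi-compressible fluids
uses a hyperviscosity of grade $s=2$ to make the state unique. We consider
this model on $\R^3$, in the form that obeys the energy balance, for any
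real grade $s>1$. We show that square-integrable data and controls always
determine the state if and only if $s\ge3/2$. For each $1<s<3/2$, a fluid
at rest with a suitable unbounded initial pressure of arbitrarily small
energy has, without any control, a continuum of evolutions on a short time
interval. All of them are smooth for positive times and satisfy the energy
equality. The threshold thus lies strictly above the Lions exponent $5/4$
of incompressible fluids.
\end{abstract}

\maketitle

\section{Introduction}

The adjoint-equation technique in optimal control presupposes that the
control determines the state. Roub\'\i\v cek \cite{R2} carried this technique
out for \emph{semi-compressible fluids} \cite{R1}, that is, for liquids of
constant mass density whose pressure stores elastic energy, is convected,
and diffuses. In two dimensions the Newtonian viscosity suffices
\cite[Lemma~3.1]{R2}. In three dimensions, \cite[Remark~5.1]{R2} passes to
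the second-grade fluids of \cite{FG}, and observes that the estimates used
for the two nonlinear pressure terms leave no room. We determine how much
hyperviscosity these terms really require. We say that a fluid has
\emph{grade} $s$ if its viscous operator has order $2s$.

For incompressible fluids, grade $5/4$ gives uniqueness \cite{Lions}. Below
it, solutions with the energy inequality are non-unique for suitable forces
\cite{ABC,KMS}. For $s=1$ they are non-unique also without a force. This was
proved with computer assistance in \cite{HWY}, following the program of
\cite{JS}, and analytically in \cite{HQSZ}. For $s\ge5/4$, incompressible
non-uniqueness occurs only outside the energy class \cite{LQZZ}; see
\cite{LQZZ2} for related work on compressible Oldroyd-type models.

One might therefore expect grade $5/4$ to suffice for semi-compressible
fluids. It does not. We work on $\R^3$ with arbitrary positive material
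constants, and with the sign of the quadratic pressure term that the energy
balance dictates (Remark~\ref{rem-sign}). We prove the following.
\begin{enumerate}
\item[($\alpha$)] For $s\ge3/2$, the state exists globally, is unique, and
depends on the $L^2$-data and on the control in a locally Lipschitz way
(Proposition~\ref{prop-wp}).
\item[($\beta$)] For $1<s<3/2$, uniqueness fails for zero control, zero
initial velocity, and a suitable initial pressure of arbitrarily small
$L^2$-norm which is singular at one point. There is a continuum of solutions
on a short time interval, each smooth for $t>0$ and satisfying the energy
equality (Proposition~\ref{prop-main}).
\end{enumerate}
Statement ($\alpha$) has a short proof, and the same exponent appears in the
regularity theory of hyperviscous magnetohydrodynamics \cite{Wu}. The main
result is ($\beta$). We know of no earlier non-uniqueness result for the
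multipolar semi-compressible model.

Inertia cannot cause ($\beta$) when $s\ge5/4$, so the instabilities behind
\cite{ABC,KMS,HWY,HQSZ} are not available. We use the pressure instead. A
region of rapidly oscillating pressure attracts the surrounding fluid until
diffusion erases the oscillations. Many weak regions of this kind, which we
call \emph{drivers}, together produce a strong strain near the origin. Into
this strain we put a sequence of further weak regions, the \emph{relays}.
The strain amplifies a small shear of a relay. The shear changes the wave
vector of the relay, hence its lifetime, hence the pull that it exerts on
the next, larger relay, which is sheared in turn. We tune this loop to
triple the shear at each step.

Several ingredients have predecessors. Passing a discrepancy from small to
large scales underlies \cite{Pal,CP,HQSZ}, and a shooting argument at finite
depth, like our final one, is used in \cite{HQSZ}. Adding up strains from
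many scales at a symmetry point goes back to \cite{KS,BL}. Transporting wave
vectors is the classical short-wave method \cite{LH}. Our reduced velocity
law is a relative of the one in \cite{CCF}.

Section~\ref{sec-model} fixes the model and Section~\ref{sec-wp} proves
($\alpha$). Sections~\ref{sec-ref} and \ref{sec-inst} construct an unstable
flow of a reduced short-wave model. Section~\ref{sec-osc} realizes this
model by oscillating pressures, and Section~\ref{sec-main} returns to the
full system and proves ($\beta$). Section~\ref{sec-rem} contains some
remarks.

\section{Semi-compressible fluids of grade $s$}\label{sec-model}

Let $I=[0,T]$, $s>1$, and $\varrho,\nu,\nu_1,\beta,\gamma>0$. The velocity
$v$ and the pressure $p$ are governed on $I\times\R^3$ by
\begin{subequations}\label{sys}
\begin{align}
&\varrho\Big(\dot v+(v\cdot\nabla)v+\frac12(\Div v)v\Big)
-\Div\big(\nu e(v)+\nu_1(-\Delta)^{s-1}e(v)\big)\label{sys-v}\\
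&\hspace{16em}+\nabla\Big(p-\frac\beta2p^2\Big)=u,\nonumber\\
&\beta(\dot p+v\cdot\nabla p)+\Div v=\gamma\Delta p,\label{sys-p}\\
&v(0)=v_0,\qquad p(0)=p_0.
\end{align}
\end{subequations}
Here $e(v)$ is the symmetric gradient and $u$ is the control. The
second-grade fluid corresponds to $s=2$. When \eqref{sys-v} is tested by $v$
and \eqref{sys-p} by $p$, the integral $\int(p-\frac\beta2p^2)\Div v\dd x$
appears with opposite signs. Writing $\|\cdot\|_r$ for the norm in
$L^r(\R^3)$, we obtain the energy balance
\begin{align}\label{energy}
&\frac\varrho2\|v(t)\|_2^2+\frac\beta2\|p(t)\|_2^2
+\int_0^t\nu\|e(v)\|_2^2+\nu_1\|e(v)\|_{\dot H^{s-1}}^2
+\gamma\|\nabla p\|_2^2\dd t'\\
&\hspace{8em}=\frac\varrho2\|v_0\|_2^2+\frac\beta2\|p_0\|_2^2
+\int_0^t\!\!\int_{\R^3}u\cdot v\dd x\dd t'.\nonumber
\end{align}
We abbreviate $L^r(I;X)$ to $L^rX$. A \emph{weak solution} is a
distributional solution which is weakly continuous in $L^2$, attains the
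initial data, and satisfies
\[
v\in\mathcal V:=L^\infty L^2\cap L^2H^s,\qquad
p\in\mathcal P:=L^\infty L^2\cap L^2H^1 .
\]

\begin{remark}[The form of the system]\label{rem-sign}
In \cite{R2} the pressure term is printed as $\nabla(p+\frac\beta2p^2)$.
With that sign, the right-hand side of \eqref{energy} acquires the term
$\beta\iint p^2\Div v$. The force $\frac\varrho2(\Div v)v$, present in the
basic system of \cite{R2}, is not displayed in its multipolar variant,
although the balance needs it too. We use \eqref{sys} because it has the
energy balance on which \cite{R2} is built.
\end{remark}

\section{The state problem for $s\ge3/2$}\label{sec-wp}

\begin{proposition}[Well-posedness]\label{prop-wp}
Let $s\ge3/2$. For all $v_0,p_0\in L^2$ and $u\in L^1L^2$, problem
\eqref{sys} has exactly one weak solution. It is continuous in $L^2$ and
satisfies \eqref{energy}. The mapping
$(v_0,p_0,u)\mapsto(v,p)\in\mathcal V\times\mathcal P$ is Lipschitz
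continuous on bounded sets.
\end{proposition}

\begin{proof}
Let $\mathcal A_0$ be the viscous operator in \eqref{sys-v} divided by
$\varrho$. Its symbol is at least $c(|k|^2+|k|^{2s})\ge c|k|^3$. We claim
that the solution of $\dot v+\mathcal A_0v=f+\nabla(gh)$ satisfies
\begin{equation}\label{lin}
\|v\|_{\mathcal V}+\|v\|_{L^2L^\infty}\le
C\big(\|v_0\|_2+\|f\|_{L^1L^2}+\|g\|_{L^4H^{1/2}}\|h\|_{L^4H^{1/2}}\big).
\end{equation}
The bound in $\mathcal V$ is the energy estimate, because
$H^{1/2}\subset L^3$ and $L^{3/2}\subset H^{-1/2}$. For the other bound we
estimate $\|\hat v\|_{L^2L^1}$. Hilbert's inequality gives
\[
\int_0^\infty\!\Big(\int e^{-ct|k|^3}|\hat v_0|\dd k\Big)^2\!\dd t
=\iint\frac{|\hat v_0(k)||\hat v_0(k')|}{c(|k|^3+|k'|^3)}\dd k\dd k'
\le C\|v_0\|_2^2,
\]
and $f$ is handled by Duhamel's formula. The contribution of $gh$, tested by
$0\le\phi\in L^2(I)$, is at most
$C\int_I\phi^*(t)\int|k|^{-2}|\widehat{gh}|\dd k\dd t$, where $\phi^*$ is the
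maximal function of $\phi$. The inner integral is at most
$C\|g\|_{H^{1/2}}\|h\|_{H^{1/2}}$, by the Fourier form of Kato's inequality
$\int|g|^2/|x|\dd x\le C\|g\|_{H^{1/2}}^2$. This proves \eqref{lin}.

We have $\mathcal P\subset L^4H^{1/2}$ and
$\||v||\nabla v|\|_2\le\|v\|_6\|\nabla v\|_3\le C\|v\|_{H^s}^2$. Hence
\eqref{lin} bounds the velocity of any weak solution in $L^2L^\infty$ in
terms of the data and of its norm in $\mathcal V\times\mathcal P$. In
particular $v\cdot\nabla p\in L^1L^2$. The solution is therefore continuous
in $L^2$, and the tests leading to \eqref{energy} are legitimate.

Apply \eqref{lin} to \eqref{sys-v} and the energy estimate for the heat
equation to \eqref{sys-p}. All quadratic terms are then bounded bilinearly by
\[
\|v\|_{L^2L^\infty}+\|v\|_{L^2H^1}+\|p\|_{L^2H^1}+\|p\|_{L^4H^{1/2}},
\]
and this norm is small on short intervals. The linear terms $\nabla p$ and
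$\Div v$ gain the square root of the length of the interval. The contraction
principle gives a local solution, and \eqref{energy} with \eqref{lin}
extends it to $I$. For two solutions, we split $I$ into a controlled number
of short intervals on which both have small norm, and estimate the
difference on each. This gives uniqueness and the Lipschitz bound.
\end{proof}

\section{A reference flow for $s<3/2$}\label{sec-ref}

From now on $1<s<3/2$. We put $m=3-2s\in(0,1)$ and
\[
K(x)=-\frac{x}{|x|^{m+2}},\qquad
\nabla K(x)=\frac{(m+2)\,x\otimes x-|x|^2\mathbb I}{|x|^{m+4}} .
\]
Thus $K*\theta$ is a positive multiple of $\nabla(-\Delta)^{-s}\theta$. At
small scales, and in suitable units, \eqref{sys-v} reduces to $v=K*p^2$. For
a rapidly oscillating pressure this suggests the following reduced model,
which will be justified in Sections~\ref{sec-osc} and \ref{sec-main}.
Particles move with a velocity field $w$ and carry a wave vector $k$ and a
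density $\theta$, which stands for the local mean of $p^2$:
\begin{equation}\label{rays}
\dot x=w(t,x),\qquad\dot k=-(\nabla w)^\top k,\qquad
\dot\theta=-2|k|^2\theta .
\end{equation}
The velocity should be the convolution of $K$ with the total density.

A \emph{packet} is specified by the set it occupies at some time, by its
wave vectors at a \emph{reference time} $\tau$, and by a constant amplitude.
Its density on the transported set is the amplitude times $e^{-2D}$, where
$D=\int_0^t|k|^2\dd t'$. We call $\lambda=t/\tau$ its \emph{age}.

We write $(\nabla w)_{ij}=\partial_jw_i$, $\xi=x/\sqrt t$, and
$\xt=|x|+\sqrt t$. \emph{Symmetric} means invariant, or for vector fields
equivariant, under the three coordinate reflections. In this section and the
next, the constants $C,c>0$ depend only on $s$. The \emph{strength} of a
density $\theta\ge0$ is
\[
[\theta]_t=t\,\sup_x\int|x-y|^{-m-2}\theta(t,y)\dd y .
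\]
Since $0<m<1$, a density supported in a slab of thickness $h$ satisfies
\begin{equation}\label{slab}
[\theta]_t\le Ct\,h^{1-m}\|\theta(t)\|_\infty .
\end{equation}

We first choose the strains. Let $S=\diag(\alpha,\alpha,-\kappa)$, and let
$Q$ be a bounded symmetric set, invariant under rotations about the
$x_3$-axis. Put
\[
\Gamma(S,Q)=\int_0^\infty\exp\Big(-\frac{2\lambda^{1+2\kappa}}{1+2\kappa}\Big)
\int_{\lambda^SQ}\nabla K\dd x\dd\lambda .
\]
This matrix has the same form as $S$. By \eqref{slab}, it is well defined
and locally Lipschitz in $S$ for $\alpha,\kappa>-1/4$.

\begin{lemma}[A path of strains]\label{lem-path}
There are such sets $Q',Q''$, at positive distance from $\{x_3=0\}$, and
numbers $a',a''>0$ with the following property. The solution
$S_\sigma=\diag(\alpha_\sigma,\alpha_\sigma,-\kappa_\sigma)$ of
\[
S_0=0,\qquad\frac{{\rm d}S_\sigma}{{\rm d}\sigma}=
\begin{cases}a'\,\Gamma(S_\sigma,Q'),&0<\sigma<1/2,\\
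a''\,\Gamma(S_\sigma,Q''),&1/2<\sigma<1,\end{cases}
\]
exists and satisfies $0\le\alpha_\sigma<1/4$, $\kappa_\sigma\ge0$, and
\begin{equation}\label{gap}
(1-m)\kappa_1=1-\frac m8,\qquad g:=3\alpha_1-\frac{5m}8>0 .
\end{equation}
\end{lemma}

\begin{proof}
With $r=(x_1^2+x_2^2)^{1/2}$ and a small $\epsilon>0$, take
\[
Q'=\{1<r<2,\ \epsilon<|x_3|<2\epsilon\},\qquad
Q''=\{r<1/\epsilon,\ 1<|x_3|<2\}.
\]
As $\epsilon\to0$, we have
\begin{align*}
\frac1\epsilon\int_{\lambda^SQ'}\nabla K\dd x
&\to c\,\lambda^{-\kappa-m\alpha}\diag\Big(\frac m2,\frac m2,-1\Big),\\
\int_{\lambda^SQ''}\nabla K\dd x&\to c\,\lambda^{-(1-m)\kappa}\diag(0,0,-1).
\end{align*}
For the second limit, note that horizontal derivatives of $K$ integrate to
zero over horizontal planes, and that $\Div K=(m-1)|x|^{-m-2}<0$. In both
cases the same power of $\lambda$ gives a majorant. Hence
$\Gamma(S,Q')/\epsilon$ and $\Gamma(S,Q'')$ converge to smooth positive
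multiples of these two matrices, locally uniformly on
$\{\kappa+m\alpha<1\}$ and $\{(1-m)\kappa<1\}$, respectively.

Follow the first field until $\kappa=1/2$, and then the second until
$(1-m)\kappa=1-m/8$. Choose $a',a''$ so that each stage takes time $1/2$.
For small $\epsilon$, the entry $\alpha$ increases to nearly $m/4$ in the
first stage and stays close to $m/4$ in the second. So $g$ is close to $m/8$.
\end{proof}

From now on $\alpha=\alpha_1$ and $\kappa=\kappa_1$; note that $\kappa>1$.
Let $N$ be a large even integer, to which the symbol $o(\cdot)$ will refer.
We put
\[
\eta=N^{-1/2},\qquad L=N^{\ln N},\qquad t_n=L^n,\qquad\ell_j=2^{2N-j}.
\]
Then $N^C=o(L^c)$, $L^C=o(e^{cN})$, and $L^\eta\to1$. We use two families of
packets.

\smallskip\noindent{\it Drivers.} There is one for each \emph{level}
$j=1,\dots,N$ and each reference time $\tau>0$. For $j\le N/2$, it occupies
$\ell_j\sqrt\tau\,Q'$ at time $\tau$ and has the amplitude
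$a'\ell_j^{m-1}\tau^{-s}$. For $j>N/2$ we use $Q''$ and $a''$ instead. Its
wave vector at time $\tau$ is $(0,0,\sgn x_3)/\sqrt\tau$. The densities of
the drivers are summed over $j$ and integrated against
${\rm d}\tau/(N\tau)$.

\smallskip\noindent{\it Relays.} There is one for each $n\in\mathbb Z$. At
time $t_n$ it occupies $\sqrt{t_n}\,Q_0$, where
$Q_0=\{1\le|x_i|\le2,\ i=1,2,3\}$. Its reference time is $\tau=t_{n+1}$,
when its wave vector is $(\sgn x_1,0,\sgn x_3)/\sqrt\tau$. Its amplitude is
$aL^{m/2-3\alpha}t_n^{-s}$, where $a>0$ is defined by
\begin{align}\label{def-a}
&\frac a{|Q_0|}\int_{Q_0}\int_0^\infty\lambda^{-\kappa-\alpha}\varphi(\lambda)
\,|\partial_3K_1(\lambda^{S_1}y)|\dd\lambda\dd y=3,\\
&\varphi(\lambda)=\frac{4|Q_0|}{1+2\kappa}\,\lambda^{1+\kappa+2\alpha}
\exp\Big(-\frac{2\lambda^{1-2\alpha}}{1-2\alpha}
-\frac{2\lambda^{1+2\kappa}}{1+2\kappa}\Big).\nonumber
\end{align}

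Let $\sigma(\xi)$ be the point of $[0,1]$ nearest to $2-N^{-1}\log_2|\xi|$,
so that $\sigma=j/N$ for $|\xi|=\ell_j$. We call a symmetric field $w$
\emph{admissible} if $|t\nabla w-S_{\sigma(\xi)}|\le2\eta$ in the operator
norm. By symmetry, $w_i/x_i$ is the mean of $\partial_iw_i$ over the
perpendicular from $x$ to the plane $\{x_i=0\}$. On this segment $\sigma$
differs from $\sigma(\xi)$ by $O(1/N)$ on average. Hence, for an admissible
field and along \eqref{rays},
\begin{equation}\label{rates}
\begin{gathered}
\big|t\,w_i/x_i-(S_{\sigma(\xi)})_{ii}\big|\le3\eta,\\
-C\le t\frac{\rm d}{{\rm d}t}\ln|\xi_i|\le-\frac14,\qquad
-\frac14\le t\frac{\rm d}{{\rm d}t}\ln|k|\le C .
\end{gathered}
\end{equation}
Consequently every packet satisfies
\begin{equation}\label{damp}
D\le C(\sqrt\lambda+\lambda^C),\qquad e^{-2D}\le Ce^{-c\sqrt\lambda}.
\end{equation}

\begin{lemma}[Packets are weak]\label{lem-weak}
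Let $w$ be admissible. A driver of level $j$ lies where
$|\ln(|\xi|/\ell_j)|\le C(1+|\ln\lambda|)$. The densities of the packets
satisfy
\begin{align*}
\big[\theta\,|x|/|x_3|\big]_t&\le C\sqrt\lambda\,e^{-c\sqrt\lambda}
&&\text{for a driver},\\
\big[\theta\,|x|/|x_3|\big]_t&\le CL^{-g}\sqrt{t/t_n}
&&\text{for relay $n$ and }t\le t_n,\\
[\theta]_t&\le CL^{-g}\lambda^{m/8}e^{-c\sqrt\lambda}
&&\text{for relay $n$ and }t\ge t_n.
\end{align*}
\end{lemma}

\begin{proof}
The location follows from \eqref{rates}. For $\lambda\le1$, a driver has
$|x_1|,|x_2|\le C\ell_j\sqrt\tau\lambda^{-3\eta}$ and
$|x_3|\ge c\,\ell_j\sqrt\tau\lambda^{3\eta}$, so \eqref{slab} gives the bound
$C\lambda^{1-9\eta}$. For $\lambda\ge1$, all losses are powers of $\lambda$,
which \eqref{damp} absorbs. A relay with $t\le t_n$ is treated in the same
way, since $3\alpha-m/2>g$. For $t\ge t_n$, it lies in
$|x_3|\le2\sqrt{t_n}(t/t_n)^{3\eta-\kappa}$. Then \eqref{slab} and
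\eqref{gap} give the bound
$CL^{m/2-3\alpha}(L\lambda)^{m/8+3\eta}e^{-c\sqrt\lambda}$.
\end{proof}

\begin{lemma}[The reference flow]\label{lem-ref}
For large $N$ there is a symmetric field $\bar v$ such that
\[
|t\nabla\bar v-S_{\sigma(\xi)}|\le\eta,\qquad
\bar v(t,x)=\sqrt L\,\bar v(Lt,\sqrt Lx),\qquad\bar v=K*\bar\theta,
\]
where $\bar\theta$ is the total density of the packets moved by $\bar v$.
Moreover, $\bar\theta\le e^{CN}\xt^{-2s}$. The position and the wave vector
of each particle have limits $y$ and $k$ as $t\to0$, and both
$|y|/\sqrt\tau$ and $|k|\sqrt\tau$ lie in $[e^{-CN},e^{CN}]$.
\end{lemma}

\begin{proof}
Let $A$ be a large constant, fixed before $N$. Consider the symmetric fields
$w$ with the stated scaling invariance for which $w$ and $\nabla w$ are
continuous and
\begin{equation}\label{schauder}
|t\nabla w-S_{\sigma(\xi)}|\le\eta\,e^{A(\sigma(\xi)-1)} .
\end{equation}
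They form a closed convex set for the locally uniform convergence of $w$ and
$\nabla w$ on $(0,\infty)\times\R^3$. It contains $S_{\sigma(\xi)}x/t$ once
$S_\sigma$ is smoothed as a function of $\ln|\xi|$. Let $\tilde w$ be the
field generated by the packets moved by $w$. We check \eqref{schauder} for
$\tilde w$ at a point $(t,x)$.

By Lemma~\ref{lem-weak}, the relays contribute $O(1/N)$ to
$t\nabla\tilde w$, and so do the drivers of age outside $[N^{-4},N^4]$. The
remaining drivers of level $j$ lie where $|\xi|/\ell_j\in[N^{-C},N^C]$. We
split the levels into three groups. Those with $\ell_j\le N^{-C-1}|\xi|$
contribute $O(1/N)$ by the decay of $\nabla K$. Those with
$\ell_j\ge N^{C+1}|\xi|$ contribute their value at the origin, up to a total
error $O(1/N)$. The $O(\ln N)$ other levels contribute $O(N^{-1}\ln N)$.

To evaluate level $j$ at the origin, put $\eta_j=\eta e^{A(j/N-1)}$. On its
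trajectories, at the ages considered, $t\nabla w$ and $tw_i/x_i$ differ by
at most $2\eta_j$ from their values for the linear field $S_{j/N}x/t$. So
the coordinates and the Jacobian differ from those of the linear flow by
factors $1+O(\eta_j|\ln\lambda|)$. By Duhamel's formula, the wave vectors
differ by at most $C\eta_j(\lambda^{-1/4}+\lambda^C)/\sqrt\tau$. With
\eqref{damp} for the ages below $N^{-4}$, the values of $D$ differ by at
most $C\eta_j(1+\lambda)^C$. In the linear flow, level $j$ would contribute
exactly $N^{-1}a'\Gamma(S_{j/N},Q')$, or the same with $a'',Q''$. By
Lemma~\ref{lem-weak}, the error is $O(\eta_j/N)$.

The main terms form a Riemann sum for $S_{\sigma(\xi)}$. Therefore
\[
|t\nabla\tilde w-S_{\sigma(\xi)}|\le
C\frac{\ln N}N+\frac CA\,\eta\,e^{A(\sigma(\xi)-1)},
\]
which gives \eqref{schauder}. Locally in time, the density of each packet is
bounded, has bounded support, is weakly Lipschitz in $t$, and depends weakly
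continuously on $w$. Since $\nabla K\in L^1_{\rm loc}$ and
Lemma~\ref{lem-weak} controls the tails, the mapping $w\mapsto\tilde w$ is
continuous and compact. The Schauder--Tikhonov theorem yields $\bar v$.

Given $\epsilon<1$, the drivers with $\lambda\ge\epsilon$ and the relays
with $t\ge\epsilon t_n$ lie in $|\xi|\le C4^N\epsilon^{-C}$. The other
packets have total strength at most $C\sqrt\epsilon$. Hence
$t|\nabla\bar v|+t|\bar v|/|x|\le C\min(1,4^N/|\xi|)^c$. By \eqref{rates},
the integral of $|\nabla\bar v|+|\bar v|/|x|$ over $(0,\tau)$ along any
particle is at most $CN$. This gives the limits. It also shows that
$|x|/\sqrt\tau\in[e^{-CN},e^{CN}]$ for $t\le\tau$, while $|\xi|\le e^{CN}$
for $t\ge\tau$. With \eqref{damp}, the bound on $\bar\theta$ follows.
\end{proof}

\section{Instability of the reference flow}\label{sec-inst}

We now freeze the initial state of the packets and move them by other
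fields. This state is a symmetric measure $f(y,{\rm d}k)\dd y$, invariant
under the scaling by $\sqrt L$. It satisfies
$f(y,\R^3)\le e^{CN}|y|^{-2s}$, and $|y||k|\in[e^{-CN},e^{CN}]$ on its
support. Put
\[
d=\frac{s-1}{8s},\qquad
|w|_t=\sqrt t\,\|w(t)\|_\infty+t\,\|\nabla w(t)\|_\infty .
\]
Let $\mathcal W_M(T')$ be the set of symmetric fields $w=b+r$ on
$(0,T']\times\R^3$, piecewise continuous in $t$ and $C^1$ in $x$, such that
$|w-\bar v|_t\le\eta$, $|r|_t\le t^d$, and
\begin{equation}\label{regular}
\xt|b|+\xt^2|\nabla b|+\xt^{3-m}\!\!\sup_{|h|\le\xt/2}\!\!
\frac{|\nabla b(x+h)-\nabla b(x)|}{|h|^{1-m}}\le M .
\end{equation}
These fields are admissible. If $|\theta|\le cM\xt^{-2s}$, then $b=K*\theta$
satisfies \eqref{regular}. We always take $M\ge e^{CN}$, so that
$\bar v\in\mathcal W_M$. A field $w\in\mathcal W_M$ has a flow $X_t(y)$
starting at $t=0$ from any $y\ne0$, and we define
\[
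\theta[w](t,X_t(y))=\int e^{-2D(t,y,k)}f(y,{\rm d}k),\quad
D(t,y,k)=\int_0^t|\nabla X_{t'}(y)^{-\top}k|^2\dd t'.
\]

We compare $X$ with the flow $\bar X$ of $\bar v$ by writing
\[
X_t=({\rm id}+Z(t,\cdot))\circ\bar X_t,\qquad E=\nabla Z .
\]
Positions of particles will always refer to the reference flow. On relay $n$
we put $\hat E=(t/t_n)^{-\kappa-\alpha}E$. Let $z_n$ be the mean of
$\sgn(x_1x_3)\hat E_{13}$ at time $N^3t_n$ over the particles of this relay,
labelled by $Q_0$. This is the shear that the relay has received.

Perturbations are started as follows. Put $\mu=\exp(-N^{5/4})$. Fix a smooth
symmetric field $Z_*$, supported in $\{\frac12<t<2,\ \frac12<|x_i|<3\}$,
with $Z_*(1,x)=(\sgn(x_1)|x_3|,0,0)$ near $Q_0$. For $n_0\in\mathbb Z$,
$t_*=t_{n_0}$, and $|\zeta|\le2\mu$, the \emph{seed} is the field $w$ on
$(0,t_*]$ for which
\[
Z(t,x)=\zeta\sqrt{t_*}\,Z_*(t/t_*,x/\sqrt{t_*}).
\]
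Explicitly, $w=(\bar v+\dot Z+E\bar v)\circ({\rm id}+Z)^{-1}$. It satisfies
$|w-\bar v|_t\le e^{CN}\mu^{1-m}$ and belongs to $\mathcal W_M(t_*)$. For
$n<n_0$ it has $z_n=0$.

\begin{lemma}[Transmission of the shear]\label{lem-inst}
Let $N$ be large. For every $M$ there is $\delta>0$ with the following
property. Let $t_*\le T'\le\delta$, and let $w\in\mathcal W_M(T')$ coincide
with a seed on $(0,t_*]$. Assume that
\[
|w-K*\theta[w]|_t\le\delta\ \text{ for }t_*<t\le T',\qquad
|z_n|\le\mu\ \text{ whenever }t_{n+1}\le NT'.
\]
Then $|K*\theta[w]-\bar v|_t\le\eta/4$ for $t\le T'$. Moreover, whenever
$N^3t_n\le T'$,
\begin{equation}\label{recursion}
|z_n-\zeta|\le\frac\mu2\ \text{ if }n=n_0,\qquad
|z_n-3z_{n-1}|\le\frac\mu2\ \text{ if }n>n_0 .
\end{equation}
\end{lemma}

\begin{proof}
{\it Step 1: the bounds to be propagated.}
Let $\omega(\xi)=|\xi|^{-1/2}+|\xi|^{-m-1}$. We shall prove that
\begin{subequations}\label{boot}
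\begin{align}
|Z|/\sqrt t+|\xi_3||E|&\le A_1\mu\,\omega(\xi)
&&\text{if }|\xi_3|\ge L^{-\kappa-1},\ |\xi|\le4R,\label{boot1}\\
|\hat E|&\le A_2\mu
&&\text{on relay $n$, if }t_n/N\le t\le N^3t_{n+1}.\label{boot2}
\end{align}
\end{subequations}
The constants are chosen in the order $A_2,A_1,N,R,\delta$, and only the
last two depend on $M$.

For $|\xi|\ge R$, both flows are close to the identity by \eqref{regular}:
\[
|Z|/\sqrt t\le C(M/R+\delta^d),\qquad|E|\le C(M/R^2+\delta^d).
\]
We make these bounds smaller than $\mu R^{-1/2}$ and $\mu R^{-3/2}$,
respectively. Then \eqref{boot1} holds for $R\le|\xi|\le4R$ with a constant
$C$ in place of $A_1$. Both bounds hold with a constant $C$ for $t\le t_*$.

On the time interval in \eqref{boot2}, the particle of relay $n$ with label
$y\in Q_0$ has, by \eqref{rates} and $L^\eta\to1$, the coordinates
\begin{equation}\label{relaypos}
x_i=(1+o(1))\sqrt{t_n}\,\big((t/t_n)^{S_1}y\big)_i .
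\end{equation}
The Jacobian is likewise that of the linear flow, up to a factor $1+o(1)$.
In particular, at time $t_n/N$, the bound \eqref{boot1} gives
\begin{equation}\label{entry}
|\hat E|\le CA_1\mu N^{\kappa+\alpha-\frac32(\kappa+\frac12)}=o(\mu).
\end{equation}
By continuity in time, it suffices to assume \eqref{boot} up to some time
and to recover it with $A_1/2$ and $A_2/2$.

\step{Step 2: the equations for the difference.}
Put
\[
U=w\circ({\rm id}+Z)-\bar v-(\nabla\bar v)Z,\qquad
H=(\nabla w)\circ({\rm id}+Z)-\nabla\bar v .
\]
Along the reference flow we have
\begin{equation}\label{ZE}
\frac{{\rm d}Z}{{\rm d}t}=(\nabla\bar v)Z+U,\qquad
\frac{{\rm d}E}{{\rm d}t}=(\nabla\bar v)E-E\,\nabla\bar v+H(\mathbb I+E).
\end{equation}
Call a particle \emph{live} if $\lambda\le N^3$ and $|\xi|\le2R$. Live
particles lie in the region of \eqref{boot1}, where
$|Z|/\sqrt t+|E|\le L^C\mu$. If $\bar k$ is the wave vector of a particle in
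the reference flow, its perturbed wave vector is
$k=(\mathbb I+E)^{-\top}\bar k$. The ratio of its two mass elements is
\[
1+\varsigma=\det(\mathbb I+E)\exp\Big(-2\int_0^t|k|^2-|\bar k|^2\dd t'\Big).
\]
Let $E^*$ be the supremum of $|E|$ over the past of a live particle. By
\eqref{damp},
\begin{equation}\label{sigma}
|\varsigma|\le C(1+\lambda)^CE^*,\qquad
\varsigma={\rm tr}\,E+4\int_0^t\bar k\cdot E\bar k\dd t'+O(L^C\mu^2).
\end{equation}
The weight $\omega/|\xi_3|$ increases along trajectories, so
$E^*\le CA_1\mu\,\omega/|\xi_3|$.

Write ${\rm d}\bar\theta$ for integration over the live particles. For
$t>t_*$, define $w'$ and $\bar v'$ by
\begin{align*}
w(x)&=\int K(x-y-Z(y))(1+\varsigma)\dd\bar\theta(y)+w'(x),\\
\bar v(x)&=\int K(x-y)\dd\bar\theta(y)+\bar v'(x).
\end{align*}
At age $1$ the two wave vectors of a particle are comparable, so
\eqref{damp} holds in both flows. Thus the particles of age above $N^3$ have
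density at most $e^{-cN^{3/2}}\xt^{-2s}$ in both flows. The particles with
$|\xi|>2R$ have density at most $e^{CN}|x|^{-2s}$. They generate a field
bounded by $e^{CN}/(R\sqrt t)$, with gradient bounded by $e^{CN}/(R^2t)$.
For large $R$ and small $\delta$ we get
\begin{equation}\label{error}
\sqrt t\,|w'|+(1+|\xi|)\,t|\nabla w'|\le L^{-1}\mu\,(1+|\xi|)^{-1/2}
\quad\text{for }|\xi|\le2R,
\end{equation}
and the same for $\bar v'$.

Now let $x$ lie in the region of \eqref{boot1}, with $|\xi|\le R$. Let $y$
be the position of a live particle, and put $\xi'=y/\sqrt t$. We use the
bound on $E$ along the segment if $|x-y|\le|x_3|/2$, and the bound on $Z$
otherwise. This gives
\begin{equation}\label{pair}
\frac{|Z(x)-Z(y)|}{|x-y|}\le
CA_1\mu\,\frac{\omega(\xi)+\omega(\xi')}{\max(|\xi_3|,|\xi-\xi'|)}\le\frac1L .
\end{equation}
By Taylor's formula, up to the terms coming from $w'$ and $\bar v'$,
\begin{equation}\label{UH}
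\begin{aligned}
|U|&\le C\int\Big(\frac{|Z(y)|+L^{-1}|Z(x)|}{|x-y|}+|\varsigma|\Big)
\frac{{\rm d}\bar\theta(y)}{|x-y|^{m+1}},\\
|H|&\le C\int\Big(\frac{|Z(x)-Z(y)|}{|x-y|}+|\varsigma|\Big)
\frac{{\rm d}\bar\theta(y)}{|x-y|^{m+2}} .
\end{aligned}
\end{equation}
We shall also use that a density located in $|\xi'|\le C\rho$ satisfies
\begin{equation}\label{far}
t\int|x-y|^{-m-2}\theta\dd y\le C[\theta]_t\min(1,\rho/|\xi|)^{m+2},
\end{equation}
as one sees by comparing with $x=0$.

\step{Step 3: the outer particles.}
Call a live particle \emph{outer} if it belongs to a driver or to a relay
$n$ with $t<t_n$. Outer particles have $|\xi_3'|\ge1$. Consider the shells
$\rho\le|\xi'|<2\rho$ with $\rho=1,2,4,\dots$. At a given age, only
$O(1+|\ln\lambda|)$ levels meet a given shell. By Lemma~\ref{lem-weak}, the
outer density in one shell, even weighted by $(1+\lambda)^C|y|/|y_3|$, has
strength at most $C/N$. Leaving aside the term $L^{-1}|Z(x)|$, the outer
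parts of \eqref{UH} therefore satisfy
\begin{align*}
\sqrt t\,|U_{\rm out}|&\le\frac{CA_1\mu}N\sum_\rho\rho^{-1/2}
\min(1,\rho/|\xi|)^{m+1},\\
t|H_{\rm out}|&\le\frac{CA_1\mu}N\sum_\rho
\Big(\frac{\omega(\xi)+\rho^{-1/2}}{\rho_*}+\rho^{-3/2}\Big)
\min(1,\rho/|\xi|)^{m+2}.
\end{align*}
Here $\rho_*=\rho$ if $\rho\ge2|\xi|$, and $\rho_*=\max(1,|\xi_3|)$
otherwise. Summation gives
\begin{equation}\label{outer}
\sqrt t\,|U_{\rm out}|+\max(1,|\xi_3|)\,t|H_{\rm out}|
\le CA_1N^{-1}\mu\,\omega(\xi).
\end{equation}
The terms from \eqref{error} obey the same bound. So does the term
$L^{-1}|Z(x)|$, because the total strength is at most $C$. We include all of
these in $U_{\rm out}$ and $H_{\rm out}$.

\step{Step 4: the inner relays, and the bound \eqref{boot1}.}
The other live particles belong to the at most two relays with
$t_n\le t\le N^3t_{n+1}$. Such a relay lies in the box
$|\xi_1'|,|\xi_2'|\le3\rho$, $|\xi_3'|\le3h$, and has $|\xi'|\ge\rho$, where
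\[
\rho=(t/t_n)^{\alpha-1/2},\qquad h=(t/t_n)^{-\kappa-1/2}\le\rho .
\]
Its strength is at most $CL^{-g}$. By \eqref{pair} and \eqref{far}, the
terms with $Z$ in \eqref{UH} contribute at most $CA_1L^{-g}\mu\,\omega(\xi)$
to $\sqrt t|U|+t|\xi_3||H|$.

For the terms with $\varsigma$ we use \eqref{boot2}, together with
\eqref{boot1} for the times before $t_n/N$. They give
$E^*\le A_2\mu(t/t_n)^{\kappa+\alpha}$. So the density $\bar\theta_n$ of the
relay satisfies
\begin{equation}\label{defect}
t^s|\varsigma|\bar\theta_n\le
CA_2\mu\,\rho^{-2}h^{-1}\lambda^{3\alpha-m/2}e^{-c\sqrt\lambda}.
\end{equation}
Since $m+1<2$, the mean of $|\xi-\xi'|^{-m-1}$ over the box is at most
$C\max(\rho,|\xi|)^{-m-1}$. The mean of $|\xi-\xi'|^{-m-2}$ is at most
$C|\xi|^{-m-1}/|\xi_3|$. This follows from the previous bound if
$|\xi_3|\ge6h$ or $|\xi|\ge12\rho$. Otherwise it follows from \eqref{slab},
as $h^{-m}\rho^{-2}\le h^{-1}\rho^{-m-1}$. Altogether, for large $N$,
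\[
\sqrt t\,|U|+t|\xi_3||H|\le CA_2\mu\,\omega(\xi).
\]
Let $Y$ be either $|Z|/(\sqrt t\,\omega)$ or $|\xi_3||E|/\omega$, with the
Frobenius norm of $E$. In \eqref{ZE}, the homogeneous parts let $|Z|$ and
$|E|$ grow at the logarithmic rates $\alpha_\sigma+\eta$ and
$\alpha_\sigma+\kappa_\sigma+2\eta$ at most. The weight $\omega$ increases,
and $|\xi_3|$ decreases at the rate $\kappa_\sigma+\frac12-3\eta$ at least.
Hence
\[
t\frac{{\rm d}Y}{{\rm d}t}\le-\frac14Y+CA_2\mu .
\]
Backward trajectories stay in the region of \eqref{boot1} until $|\xi|=R$ or
$t=t_*$. Thus \eqref{boot1} holds with $CA_2$ in place of $A_1$, and we
choose $A_1=2CA_2$.

\step{Step 5: a relay hardly acts on itself.}
Let $N^3t_n\le t\le N^3t_{n+1}$ and $t>t_*$. Relay $n-1$ is then no longer
live. Let $\Lambda(t)$ be the Lipschitz constant of $Z$ on relay $n$. By
\eqref{pair}, $\Lambda\le1/L$ and $\Lambda(N^3t_n)\le N^C\mu$. For
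$n=n_0-1$ we start instead from $\Lambda(t_*)=0$.

By Kirszbraun's theorem, $Z$ has an extension $\tilde Z$ from the relay to
its convex hull with the same Lipschitz constant and the same supremum. Put
$\tilde H=(\nabla w)\circ({\rm id}+\tilde Z)-\nabla\bar v$, and estimate it
as in \eqref{UH}. The hull lies in $|\xi|\le6\rho=o(1)$. All other live
particles have $|\xi'|\ge1$, except those of relay $n+1$ when
$t\ge t_{n+1}$. These have $|\xi'|\ge N^{-C}$, while then
$\rho\le L^{-1/4}$. Since $\omega\le C\rho^{-m-1}\le Ct/t_n$ on relay $n$, we
obtain on the hull
\begin{equation}\label{self}
t|\tilde H|\le CL^{-g}\big(\Lambda+A_2\mu(t/t_n)^{\kappa+\alpha}\big)
+CA_1N^{-1}\mu\,t/t_n .
\end{equation}
For two particles $x,x'$ of the relay, put
$x_\vartheta=x'+\vartheta(x-x')$. Then
\[
\frac{\rm d}{{\rm d}t}\big(Z(x)-Z(x')\big)=\int_0^1\tilde H(x_\vartheta)(x-x')
+(\nabla\bar v+\tilde H)(x_\vartheta)\,
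\partial_\vartheta\tilde Z(x_\vartheta)\dd\vartheta .
\]
On the hull, $t\nabla\bar v=S_1+O(\eta)$. So the derivative of
$|Z(x)-Z(x')|/|x-x'|$ is at most
$(\kappa+\alpha+C\eta)\Lambda/t+2\sup|\tilde H|$. Since
$(\eta+L^{-g})\ln L\to0$, Gronwall's inequality gives
$\Lambda\le N^C\mu(t/t_n)^{\kappa+\alpha}$. We insert this into \eqref{self}
and use $\kappa+\alpha>1$. Along each particle of the relay, over the times
considered in this step,
\begin{equation}\label{late}
\int(t/t_n)^{-\kappa-\alpha}|H|\dd t=o(\mu).
\end{equation}

\step{Step 6: the recursion, and the bound \eqref{boot2}.}
On relay $n$, \eqref{ZE} reads
\begin{equation}\label{hatE}
t\frac{{\rm d}\hat E}{{\rm d}t}=S_1\hat E-\hat ES_1-(\kappa+\alpha)\hat E
+O(\eta|\hat E|)+(t/t_n)^{-\kappa-\alpha}\,tH(\mathbb I+E).
\end{equation}
The first three terms leave $\hat E_{13}$ and $\hat E_{23}$ unchanged and
damp the other entries at the rate $\kappa+\alpha$ at least. The fourth has
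a total effect $o(\mu)$.

We first compute what relay $n$ emits. By \eqref{late}, at ages in a compact
subset of $(0,\infty)$, the entry $\hat E_{13}$ equals its value at $N^3t_n$
up to $o(\mu)$, and the damped entries are $o(\mu)$. At these ages
\[
\sqrt{t_{n+1}}\,\bar k=(\lambda^{-\alpha}\sgn x_1,\,0,\,
\lambda^\kappa\sgn x_3)+o(1).
\]
By \eqref{sigma} and dominated convergence,
\[
\varsigma=L^{\kappa+\alpha}\Big(\frac{4\lambda^{1+2\kappa}}{1+2\kappa}
\sgn(x_1x_3)\hat E_{13}(N^3t_n)+o(\mu)\Big).
\]
The relay has the volume
$(1+o(1))|Q_0|t_n^{3/2}(L\lambda)^{2\alpha-\kappa}$. Hence its mass defect
$J_n=\int\varsigma\bar\theta_n\dd y$ satisfies
\begin{equation}\label{J}
J_n=a\,t_{n+1}^{m/2}\big(z_n\varphi(\lambda)+o(\mu)\big),\qquad
|J_n|\le CA_2\mu\,t_{n+1}^{m/2}\lambda^{3\alpha}e^{-c\sqrt\lambda}.
\end{equation}
The first relation holds locally uniformly in $\lambda$. The second comes
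from \eqref{defect} and holds for $1/L\le\lambda\le N^3$.

Next we compute what relay $n$ receives for $t_n/N\le t\le N^3t_n$, $t>t_*$.
It then lies in $N^{-C}\le|\xi_3|\le|\xi|\le N^C$, while relay $n-1$ lies in
$|\xi'|\le L^{-1/5}$ and acts as a point mass. By Step~4 and
Lemma~\ref{lem-weak},
\[
H=J_{n-1}\nabla K(x)+H_{\rm out}+O(N^CL^{-c}\mu/t).
\]
Write $\lambda=t/t_n$, which is the age of relay $n-1$. By \eqref{outer} and
\eqref{relaypos},
\[
\int\lambda^{-\kappa-\alpha}|H_{\rm out}|\dd t\le\frac{CA_1\mu}N\int_0^\infty
\lambda^{-\kappa-\alpha}\min\big(\lambda^{\frac32(\kappa+\frac12)},\lambda\big)
\frac{{\rm d}\lambda}\lambda=o(\mu).
\]
Let $n>n_0$. By \eqref{entry}, \eqref{late}, \eqref{J} and dominated
convergence, $\hat E$ agrees up to $o(\mu)$ with the solution of
\eqref{hatE} that starts from zero, has no fourth term, and has the source
\[
a\,z_{n-1}\,\lambda^{1-\kappa-\alpha}\varphi(\lambda)\,
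\nabla K(\lambda^{S_1}y).
\]
Now $\partial_3K_1(x)=(m+2)x_1x_3/|x|^{m+4}$ has the sign of $x_1x_3$. So
\eqref{def-a} gives $z_n=3z_{n-1}+o(\mu)$. We also get
$|\hat E|\le C|z_{n-1}|+o(\mu)\le C\mu$, with $C$ independent of $A_1$ and
$A_2$.

For $n=n_0$ we start at $t_*$, where $\hat E_{13}=\zeta\sgn(x_1x_3)$ and the
other entries vanish. Since $z_{n_0-1}=0$, we get $z_{n_0}=\zeta+o(\mu)$ and
$|\hat E|\le C\mu$. For $n=n_0-1$, \eqref{late} gives $\hat E=o(\mu)$. The
choice $A_2=2C$ closes the continuity argument and proves \eqref{recursion}.

\step{Step 7: the velocity.}
The live parts of $\theta[w]$ and $\bar\theta$ are both bounded by
$e^{CN}\xt^{-2s}$. They differ by a displacement of at most $L^C\mu\sqrt t$
and by a factor $1+O(L^C\mu)$. We split the convolutions with $K$ and
$\nabla K$ at $|x-y|=\sqrt{\mu t}$. This shows that the fields they generate
differ by at most $e^{CN}\mu^c$ in the norm $|\cdot|_t$. The other particles
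were estimated in Step~2. Thus
$|K*\theta[w]-\bar v|_t\le e^{CN}\mu^c\le\eta/4$.
\end{proof}

\section{Oscillating pressures}\label{sec-osc}

We now fix $N$. The constants $C_N,c_N>0$ depend only on $N$ and $s$.

\begin{lemma}[Realization of the packets]\label{lem-osc}
For every large $M$ and every $\delta>0$ there are $\varepsilon>0$ and a
symmetric $P\in C_c^\infty(\{1<|y|<\sqrt L\})$ with the following property.
For $n_1\le0$, put
\begin{equation}\label{p0}
p_0=\sum_{n\le n_1}t_n^{-s/2}P(\cdot/\sqrt{t_n}).
\end{equation}
There is $T\in(0,1)$ such that, for $T'\le T$ and $w\in\mathcal W_M(T')$,
the solution of
\begin{equation}\label{pi}
\dot\pi+w\cdot\nabla\pi=\varepsilon^2\Delta\pi,\qquad\pi(0)=p_0,
\end{equation}
obtained by summing the solutions for the terms of \eqref{p0}, satisfies
\[
|\pi|\le C_NM^{1/4}\xt^{-s},\qquad|\pi|\le C_N|x|^{-3},\qquad
|K*(\pi^2-\theta[w])|_t\le\delta .
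\]
\end{lemma}

\begin{proof}
On the annulus $1<|y|<\sqrt L$, the measure $f$ is a weak limit of finite
symmetric sums $\sum_ia_i(y)^2\delta_{k_i}({\rm d}k)\dd y$. Here the $a_i$
are smooth and have disjoint compact supports, $|a_i|\le C_N$, and
$c_N\le|k_i|\le C_N$. To see this, discretize $k$, cut the annulus into
small cells, and divide each cell among the values $k_i$ in proportion to
their masses. We take
\[
P(y)=\sum_i\sqrt2\,a_i(y)\cos(k_i\cdot y/\varepsilon),
\]
and choose first the $a_i$ and $k_i$, then $\varepsilon$, and then $T$.

Consider one term of \eqref{p0} and rescale so that $t_n=1$. This preserves
$\bar v$, \eqref{regular}, and the bound $|w|\le C_N/\sqrt t$. The remainder
$r$ satisfies $\int\|\nabla r\|_\infty\dd t\le T^d/d\le\varepsilon$. Let
$\Pi$ be the solution with the initial value $P$. It is given by
\[
\Pi(t,x)=\mathbb E\,P(\Xi_0),\qquad
\Xi_{t'}=x-\int_{t'}^tw(t'',\Xi_{t''})\dd t''+\sqrt2\,\varepsilon W_{t-t'},
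\]
where $W$ is a Brownian motion.

\step{Step 1: short-wave asymptotics.}
Let $t_\varepsilon=\varepsilon^{-\iota}$, with $\iota>0$ small depending on
$s$. We claim that, for $t\le t_\varepsilon$ and small $\varepsilon$,
\begin{equation}\label{wkb}
\Big|\Pi(t,x)-\sum_i\sqrt2\,a_i(y)\cos\Big(\frac{k_i\cdot y}\varepsilon\Big)
e^{-D(t,y,k_i)}\Big|\le\varepsilon^{7(1-m)/8},
\end{equation}
where $y$ is the initial point of the trajectory $X$ through $(t,x)$.

We have $\sup|W|\le\varepsilon^{-\iota}$ outside an event whose probability
is smaller than any power of $\varepsilon$. Off this event, suppose that $y$
or $\Xi_0$ lies in the annulus; otherwise both contributions vanish. Since
$|\nabla w|\le C/t$, Gronwall's inequality gives
$|\Xi-X|\le\varepsilon^{1-C\iota}$ for $t'\ge c_N$. For $t'\le c_N$, both
paths move by less than $1/10$, so they stay in $|x|\ge1/2$. There
$|\nabla b|\le4M$, and the bound on $|\Xi-X|$ extends to $t'=0$. We now
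linearize $w$ along $X$ and use the H\"older bound in \eqref{regular}. This
gives
\[
\Xi_0=y+\varepsilon G+O(\varepsilon^{2-m-C\iota}),
\]
where $G$ is a centred Gaussian vector with covariance
$2\int_0^t\nabla X^{-1}\nabla X^{-\top}\dd t'$. Since
$\mathbb E\,e^{{\rm i}k\cdot G}=e^{-D(t,y,k)}$, the claim follows.

\step{Step 2: decay for all times.}
We show that, for some $s'\in(s,3/2)$,
\begin{equation}\label{decay}
|\Pi|\le C_NM^{1/4}(1+\xt)^{-s'} .
\end{equation}
For $t\le1$, the representation formula gives $|\Pi|\le C_Ne^{-|x|^2}$. By
\eqref{rates}, $x\cdot w\le|x|^2/(4t)$. Therefore
\[
B=(1+\vartheta)^{-3/2}\exp\Big(\frac{-|x|^2}{4\sqrt t(1+\vartheta)}\Big),
\qquad\vartheta=2\varepsilon^2(\sqrt t-1),
\]
which solves the equation with the drift $x/(4t)$, is a supersolution. So
$|\Pi|\le C_NB$ for $t\ge1$. This yields
\begin{equation}\label{crude}
|\Pi|\le C_N(1+t)^{3/4}|x|^{-3},\qquad
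|\Pi|\le C_N\varepsilon^{-3}t^{-3/4}.
\end{equation}
Hence \eqref{decay} holds for $|x|\ge\sqrt t$, and also for
$t\ge\varepsilon^{-C}$. Moreover, for $|x|=\sqrt t$ and
$t\ge t_\varepsilon$, the function $|\Pi|$ is smaller than any power of
$\varepsilon$. It remains to treat $|x|\le\sqrt t$ and
$1\le t\le\varepsilon^{-C}$.

Along a trajectory from the annulus,
$\int_0^1|\nabla w|\dd t\le C_N+\eta\ln M$. Here we use \eqref{regular} for
$t\le1/M$ and $|\nabla w|\le|\nabla\bar v|+\eta/t$ afterwards. With
\eqref{rates} we get $D\ge c_NM^{-2\eta}(\sqrt t-1)$, and so
\begin{equation}\label{Ddecay}
e^{-D}\le C_NM^{3\eta}(1+t)^{-3/4}.
\end{equation}
Thus \eqref{wkb} gives \eqref{decay} for $t\le t_\varepsilon$. It also gives
$|\Pi(t_\varepsilon)|\le2\varepsilon^{7(1-m)/8}$.

This residue need not oscillate, but the vertical compression removes it.
For $|x|\le\sqrt t$ we have $x_3w_3\le-\kappa'x_3^2/t$ with
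$\kappa'=\kappa-3\eta$. So
\[
B'=(1+\vartheta)^{-1/2}
\exp\Big(\frac{-(t/t_\varepsilon)^{2\kappa'}x_3^2}
{4t_\varepsilon(1+\vartheta)}\Big),\qquad
\vartheta=\varepsilon^2\int_1^{t/t_\varepsilon}\lambda^{2\kappa'}\dd\lambda,
\]
is a supersolution there. By the maximum principle,
$|\Pi|\le C\varepsilon^{7(1-m)/8}B'$ for $t\ge t_\varepsilon$, up to a term
smaller than any power of $\varepsilon$. Furthermore,
\[
B'\le C\big(\varepsilon(t/t_\varepsilon)^{\kappa'+1/2}\big)^{-3(1-m)/4}.
\]
By \eqref{gap},
$\frac34(1-m)(\kappa+\frac12)=\frac98-\frac{15m}{32}>\frac s2+\frac18$. For
$s'$ close to $s$ and $\iota\le(1-m)/8$, we obtain $|\Pi|\le Ct^{-s'/2}$ in
the remaining range. This proves \eqref{decay}. Summing \eqref{decay} and
the first bound of \eqref{crude} over $n$ gives the two bounds on $\pi$.

\step{Step 3: the velocity.}
Rescale so that $1\le t\le L$. The part of $\theta[w]$ coming from one
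annulus obeys the square of \eqref{decay}, by \eqref{Ddecay} and
$|X_t(y)-y|\le C_N\sqrt t$. So $\pi^2$ and $\theta[w]$ are bounded by a
fixed multiple of $(1+|x|)^{-2s}$. The translates of $K$ and $\nabla K$,
multiplied by this weight, form a relatively compact subset of $L^1$. It
therefore suffices to make $\int(\pi^2-\theta[w])\phi\dd x$ small, uniformly
in $w$, for finitely many $\phi\in C_c^\infty$.

By \eqref{decay}, only a bounded number of annuli matter. They are all
present in \eqref{p0} if $T/t_{n_1}$ is small. We apply \eqref{wkb} to them
and change variables to $y$. By \eqref{regular}, the functions
$\phi(X_t(y))\,e^{-2D(t,y,k)}\det\nabla X_t(y)$ are uniformly H\"older
continuous in $(y,k)$, up to an error $O(T^d)$. Hence we can choose the
$a_i$ and $k_i$ so that the finite sum integrates all of them nearly as $f$
does. For small $\varepsilon$, the factors $2\cos^2(k_i\cdot y/\varepsilon)$
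may then be replaced by $1$.
\end{proof}

\section{The state problem for $1<s<3/2$}\label{sec-main}

\begin{proposition}[Non-uniqueness from rest]\label{prop-main}
Let $1<s<3/2$ and $\varrho,\nu,\nu_1,\beta,\gamma>0$. There are compactly
supported functions $p_0\in C^\infty(\R^3\setminus\{0\})$, with
$|p_0|\le C|x|^{-s}$ and with arbitrarily small $L^2$-norm, for which the
following holds. For some $T>0$, problem \eqref{sys} with $u=0$ and $v_0=0$
has a continuum of weak solutions with pairwise different velocities. They
are continuous in $L^2$ on $[0,T]$, smooth for $t>0$, and satisfy
\eqref{energy} for every $t$.
\end{proposition}

\begin{proof}
Fix $M$ so large that $|\pi|\le2C_NM^{1/4}\xt^{-s}$ implies \eqref{regular}
for $b=K*\pi^2$. Take $\delta\le\eta/4$ from Lemma~\ref{lem-inst}, and apply
Lemma~\ref{lem-osc} with $\delta/2$. After a change of the units of length
and pressure, \eqref{sys} with $u=0$ becomes
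\begin{equation}\label{scaled}
\begin{aligned}
&\dot v+\mathcal Av=c_0\nabla p^2+\Div(c_1e(v)-c_2p\,\mathbb I)
-(v\cdot\nabla)v-\tfrac12(\Div v)v,\\
&\dot p+v\cdot\nabla p=\varepsilon^2\Delta p-c_3\Div v .
\end{aligned}
\end{equation}
Here $c_i>0$, the operator $\mathcal A$ is a positive multiple of
$-\Div(-\Delta)^{s-1}e(\cdot)$, and
$c_0\mathcal A^{-1}\nabla\theta=K*\theta$. We take $p_0$ from \eqref{p0}.
Since $s<3/2$, its $L^2$-norm tends to zero as $n_1\to-\infty$. Below, $C$
may depend on all these choices, but not on the seed or on the small time
$T$. By scaling,
\begin{equation}\label{semigroup}
\|\nabla^ie^{-t\mathcal A}\|_{L^r\to L^{r'}}\le Ct^{-(i+3/r-3/r')/(2s)}
\qquad(1\le r\le r'\le\infty).
\end{equation}

\step{Step 1: approximate solutions.}
Take a seed $w$ on $(0,t_*]$ and let $\pi$ solve \eqref{pi}. On $(0,t_*]$ we
put $p=\pi$ and $v=v^{(1)}$, where
\[
v^{(1)}(t)=c_0\int_0^te^{-t'\mathcal A}\nabla\pi^2(t-t')\dd t'.
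\]
For $t>t_*$ we continue $(v,p)$ as the local solution of the semilinear
parabolic system \eqref{scaled} in $H^1\cap BUC^1$. There we put $w=v$, and
we continue $\pi$ and $v^{(1)}$ by the same formulas. The solution depends
continuously on $\zeta$. It exists as long as
$\|v\|_{W^{1,\infty}}+\|p\|_\infty$ stays bounded.

Let $t_*\le T'\le T$, and suppose that $|z_n|\le\mu$ whenever
$t_{n+1}\le NT'$. Suppose also that, for $t_*<t\le T'$,
\begin{equation}\label{boot3}
\begin{aligned}
|\pi|&\le2C_NM^{1/4}\xt^{-s},&\qquad|v-K*\pi^2|_t&\le t^d,\\
|v-\bar v|_t&\le\eta,&\|\nabla v\|_2&\le t^{-1/4-d}.
\end{aligned}
\end{equation}
We show that \eqref{boot3} then holds on $[t_*,T']$ with the right-hand
sides halved. Since $w\in\mathcal W_M(T')$, Lemma~\ref{lem-osc} does this
for the first bound.

\step{Step 2: the main part of the velocity.}
The interior Schauder estimates hold for coefficients that are H\"older in
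$x$ and merely bounded in $t$ \cite{Brandt}. After rescaling, they give
$\|\partial_t\pi^2\|_\infty\le Ct^{-s-1}$. We compare $v^{(1)}(t)$ with
\[
K*\pi^2(t)=c_0\int_0^\infty e^{-t'\mathcal A}\nabla\pi^2(t)\dd t'.
\]
Put $h=t^{(s+1)/2}$. For $t'\le h$ we use the bound on $\partial_t\pi^2$,
and for $t'\ge h$ we use $\pi^2\le C|x|^{-2s}$. For $i=0,1$, the norm
$\|\nabla^i(v^{(1)}-K*\pi^2)\|_\infty$ is then at most
\[
\frac C{t^{s+1}}\int_0^h{t'}^{\,1-\frac{1+i}{2s}}\dd t'
+C\int_h^\infty{t'}^{\,-1-\frac{1+i}{2s}}\dd t'\le Ch^{-\frac{1+i}{2s}}.
\]
As $1/s=1-8d$, this gives $|v^{(1)}-K*\pi^2|_t\le Ct^{2d}$. For
$3/r=2s-\frac12-d$ we have $\|\pi^2\|_r\le Ct^{-1/4-d/2}$. So
\eqref{semigroup} yields
\begin{equation}\label{v1}
\|\nabla v^{(1)}\|_2\le Ct^{-1/4-d/2},\qquad\|v^{(1)}\|_2\le Ct^{1/20}.
\end{equation}

\step{Step 3: the lower-order terms.}
The function $q=p-\pi$ vanishes at $t_*$ and solves $\mathcal Lq=-c_3\Div v$,
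where $\mathcal L=\partial_t+v\cdot\nabla-\varepsilon^2\Delta$. We have
$|\Div v|\le C\xt^{-2}+Ct^{d-1}$. Let $B=(|\xi|^2+\varepsilon^2)^{-1/4}$ and
$\vartheta=|\xi|^2/(|\xi|^2+\varepsilon^2)$. From $x\cdot v\le|x|^2/(4t)$ we
get
\[
\frac{t\mathcal LB}B\ge\frac\vartheta8
+(1-\vartheta)\Big(\frac32-\frac54\vartheta\Big)\ge\frac18 .
\]
Hence $|q|\le C(B+t^d)\le C$. Also $\|\pi\|_2\le C$ by Lemma~\ref{lem-osc},
and $\|p\|_2\le C$ by the energy balance on $[t_*,t]$.

The field $v^{(2)}=v-v^{(1)}$ vanishes at $t_*$ and solves
$\dot v^{(2)}+\mathcal Av^{(2)}=\Div\Sigma+F$, where
\[
\Sigma=c_1e(v)+\big(c_0q(p+\pi)-c_2p\big)\mathbb I,\qquad
F=-(v\cdot\nabla)v-\tfrac12(\Div v)v .
\]
By \eqref{boot3},
\begin{align*}
\|\Sigma\|_\infty&\le Ct^{-1},&\|\Sigma\|_2&\le Ct^{-1/4-d},\\
\|F\|_\infty&\le Ct^{-3/2},&\|F\|_2+\|\Sigma\|_6&\le Ct^{-3/4-d}.
\end{align*}
We insert these bounds into Duhamel's formula and use \eqref{semigroup}. The
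$L^2$-bounds give $\|\nabla v^{(2)}\|_2\le Ct^{-1/4+3d}$. The last bound
gives $\|v^{(2)}\|_\infty\le Ct^{-1/2+5d}$. Using the $L^2$-bounds before
$t/2$ and the $L^\infty$-bounds after it, we get
$\|\nabla v^{(2)}\|_\infty\le Ct^{-1+4d}$.

For small $T$, this halves the second and the fourth bound in \eqref{boot3}.
With Lemma~\ref{lem-osc}, it also gives $|v-K*\theta[w]|_t\le\delta$. So
Lemma~\ref{lem-inst} applies, and $|v-\bar v|_t\le\delta+\eta/4\le\eta/2$.
By continuity in $T'$, the solution exists and satisfies \eqref{boot3} and
\eqref{recursion} as long as the hypothesis on the $z_n$ holds.

\step{Step 4: shooting.}
Fix $n_2$ with $N^3t_{n_2}\le T$, a number $z\in[-\mu,\mu]$, and $n_0<n_2$.
For every $|\zeta|\le2\mu$ the solution reaches the time $N^3t_{n_0}$. By
\eqref{recursion}, the continuous function $\zeta\mapsto z_{n_0}$ maps some
closed interval exactly onto $[-\mu,\mu]$. For $\zeta$ in this interval, the
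solution reaches $N^3t_{n_0+1}$. By \eqref{recursion} again, $z_{n_0+1}$
maps a closed subinterval exactly onto $[-\mu,\mu]$. After finitely many
such steps we find $\zeta$ for which \eqref{boot3} holds up to $N^3t_{n_2}$
and $z_{n_2}=z$.

\step{Step 5: the limit $n_0\to-\infty$.}
By \eqref{boot3} and parabolic regularity, a subsequence converges, locally
uniformly with its derivatives, to a smooth solution of \eqref{scaled} on
$(0,N^3t_{n_2}]$. By \eqref{v1}, $v(t_*)\to0$ in $L^2$. Also
$p(t_*)=\pi(t_*)\to p_0$ in $L^2$, by the representation formula and the
majorant $C\min(|x|^{-s},|x|^{-3})$. The energy balance on $[t_*,t]$ bounds
the approximations in $\mathcal V\times\mathcal P$, so the weak formulation
passes to the limit together with the initial condition.

The limit is thus a weak solution with the data $(0,p_0)$, and it satisfies
\eqref{energy} as an inequality. It follows that it is strongly continuous
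at $t=0$. On intervals $[t',t]$ with $t'>0$ it is bounded, so the energy
equality holds there. Letting $t'\to0$ gives \eqref{energy}.

Finally, $z_{n_2}$ is determined by $\nabla X$ on a fixed annulus of initial
points. Along these trajectories, $|w|$ and $|\nabla w|$ have integrable
majorants independent of $n_0$. Hence the limit velocity also has
$z_{n_2}=z$, and different values of $z$ give different velocities. We
rename $N^3t_{n_2}$ as $T$.
\end{proof}

\section{Concluding remarks}\label{sec-rem}

\begin{remark}[Optimal control]
Let $1<s<3/2$ and take the data of Proposition~\ref{prop-main}. Consider the
bulk part of the tracking cost in \cite{R2},
\[
\Phi(u,v,p)=\frac12\int_0^T\|v-v_{\rm d}\|_2^2+\|p-p_{\rm d}\|_2^2
+\|u\|_2^2\dd t,
\]
with $(v_{\rm d},p_{\rm d})$ one of the solutions constructed. The triple
$(0,v_{\rm d},p_{\rm d})$ is optimal and has cost zero. Yet the same control
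also produces a continuum of states of positive cost. The cost is therefore
not a function of the control, and requiring the energy equality or
smoothness for $t>0$ does not repair this.
\end{remark}

\begin{remark}[The role of the exponent $3/2$]
Besides making $K$ decay fast enough, the condition $s<3/2$ enters at two
decisive points. It makes $|x|^{-s}$ locally square integrable. It also
makes the rings $Q'$ stretch the fluid horizontally, which produces the gap
$g\approx(3-2s)/8$ in \eqref{gap}. This gap allows a relay of strength
$O(L^{-g})$ to pass on an amplified shear.
\end{remark}

\begin{remark}[Scope]
We have not treated bounded domains, or the system with the opposite sign of
$p^2$. Our initial pressures are unbounded, so near one point they leave the
range $|p|\ll1/\beta$ for which the model was designed. The obstruction
concerns the theory for finite-energy data, which is the setting of
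\cite{R2}.
\end{remark}

\end{document}
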